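\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bI}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\GREEDY}{\mathsf{Greedy}}
\newcommand{\LEVEL}{\mathsf{Level}}
\newcommand{\RERANK}{\mathsf{Rerank}}
\newcommand{\LOST}{\mathsf{LOST}}
\newcommand{\SAVED}{\mathsf{SAVED}}
\newcommand{\cE}{\mathcal{E}}

\title{Randomization Beats Greedy for Reusable Resources:\\
The Optimal Competitive Ratio at High Return Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

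\begin{abstract}
We consider vertex-weighted online matching with reusable resources and random usage durations. An oblivious adversary chooses one request per time step. The benchmark knows all requests, but learns a duration only when the resource returns. For geometric durations with return probability at least $p$, Baek and Wang showed that the greedy policy has competitive ratio exactly $(1+p)/2$. They asked whether this extends to other distributions, and whether other policies do better.

For every $p\in(0,1)$, we give a randomized policy that beats $(1+p)/2$ for all duration distributions whose hazard rate is at least $p$. Its guarantee is $\min\{(3+p)/4,\ 1-(1-p)^2/(2-p)\}$. For $p\ge 2/3$ this equals $(3+p)/4$, which is optimal among all online policies, even for geometric durations. The same proof extends greedy's ratio of $(1+p)/2$ to hazard rates at least $p$. For geometric durations with known parameters, a second policy achieves $1-(1-p)/e$ for every $p$. Finally, we show that if $p<1$ bounds only the probability of returning after one step, then greedy's ratio is exactly $1/2$. This corrects the bound $1/(2-p)$ previously stated for that case.
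\end{abstract}

\section{Introduction}

In online bipartite matching, each arriving request must be assigned to a compatible resource before later requests are known \citep{kvv}. Many resources, such as servers, vehicles and workers, are \emph{reusable}: an assignment occupies them for a random time, and afterwards they can serve again. A poor assignment should then cost less, and one would like to know how much less.

\citet{bw} studied this question for $\GREEDY$, which always takes an available compatible resource of largest reward. Their main theorem says that $\GREEDY$ earns a fraction $(1+p)/2$ of the clairvoyant optimum when durations are geometric with parameters at least $p$. They left two questions open. Does this guarantee hold for general distributions? Can another policy obtain more from the same degree of reusability? This paper answers both.

\medskip\noindent\textbf{Our Results.}
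Suppose that every duration distribution has hazard rate at least $p\in(0,1)$. This means that a busy resource returns in the next step with probability at least $p$, however long it has been in use. We give a randomized policy with guarantee
\begin{equation}\label{eq:gamma}
\Gamma(p)=\begin{cases}
\dfrac{3+p}{4}, & p\ge 2/3,\\[2mm]
1-\dfrac{(1-p)^2}{2-p}, & p\le 2/3.
\end{cases}
\end{equation}
We have $\Gamma(p)>(1+p)/2$ throughout $(0,1)$, so this is a better ratio under a weaker assumption. The policy uses only $p$ and the rewards of the available compatible resources. No online policy exceeds $(3+p)/4$. Hence for $p\ge2/3$ our policy is optimal, and its worst-case loss is exactly half that of $\GREEDY$. For geometric durations with known parameters, a second policy achieves $1-(1-p)/e$, which is the better guarantee when $p$ is below about $0.418$. We do not determine the optimal randomized ratio for $0<p<2/3$. Table~\ref{tab} compares the bounds.

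The answer to the first question depends on what $p$ measures. If $p$ bounds the hazard rate, then $\GREEDY$ achieves $(1+p)/2$, which is optimal among deterministic policies. If $p<1$ bounds only the probability that a duration equals one, then the ratio of $\GREEDY$ is $1/2$, and no policy exceeds $1-1/e$. In particular, the bound $1/(2-p)$ in Theorem~1 of \citet{bw} does not hold as stated. Their theorem for geometric durations is unaffected.

\begin{table}[ht]
\centering
\begin{tabular}{llcccc}
\hline
Result & Durations & $p=1/4$ & $p=1/2$ & $p=2/3$ & $p=0.9$\\
\hline
\citet{bw} & geometric & 0.625 & 0.750 & 0.833 & 0.950\\
Theorem~\ref{thm:main} & hazard rate $\ge p$ & 0.679 & 0.833 & 0.917 & 0.975\\
Theorem~\ref{thm:geo} & geometric & 0.724 & 0.816 & 0.877 & 0.963\\
Upper bound (Theorem~\ref{thm:upper}) & geometric & 0.813 & 0.875 & 0.917 & 0.975\\
\hline
\end{tabular}
\caption{Bounds on the competitive ratio, rounded to three decimals.}\label{tab}
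\end{table}

\noindent\textbf{Proof Idea.}
Let $q=1-p$, and suppose that we aim for the ratio $1-\eps$. If we use a resource with probability $x$, the next request finds it busy with probability at most $qx$. That request can tolerate a loss of $\eps$, so only $qx-\eps$ must be set aside for it. Setting aside $\eps x$ turns out to be enough if the resource is needed later instead. The policy therefore spreads each request over resources according to the convex cost $\max\{\eps x,\,qx-\eps\}$.

To prove that these amounts cover all losses, we write each duration as the minimum of a geometric variable and an independent residual variable. We couple the geometric parts by time and the residual parts by order of use. A potential function counts the residual samples that the policy has used and the benchmark has not. The gain from randomization comes from averaging over the policy's most recent choice, of which the benchmark is independent.

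\subsection{Related Literature}

Without reuse, the optimal ratio is $1-1/e$, both for equal rewards \citep{kvv} and for vertex weights \citep{agkm}. Our first policy equalizes discounted rewards, an idea that goes back to \citet{kp} and \citet{msvv}. Our second policy uses the perturbed rewards of \citet{agkm}, and its analysis builds on the gain-sharing and deletion argument of \citet{djk}.

For reusable resources, \citet{gong} proved that $\GREEDY$ is $1/2$-competitive for arbitrary resource-dependent duration distributions. \citet{giu} obtained $1-1/e$ in the limit of large inventories, by comparing directly with sample paths of the benchmark, as we also do. For unit inventories and arbitrary distributions, \citet{btw} obtained $0.5119$ with equal rewards and $0.500034$ with general rewards. Their results need no hazard assumption, and their benchmark is stronger than ours, since it learns a duration as soon as the match is made. To our knowledge, for unit inventories and general rewards, the best earlier guarantee under geometric durations is the larger of $(1+p)/2$ and $0.500034$.

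For a common deterministic duration, \citet{delong} obtained $0.589$ by redrawing ranks periodically. Our second policy redraws them at random times. \citet{cheng} obtained the optimal $1-1/e$ in that model, and the exact ratio $3/4$ when the duration is two. \citet{chowdhury} found the optimal deterministic ratio for deterministic durations at every inventory level. Deterministic durations longer than one have $p=0$.

Our coupling combines two existing ones. The shared return coins, and the comparison of the two outcomes of a single coin, come from \citet{bw}. The shared lists of samples come from \citet{gong}, in the form presented by \citet{nu}.

\section{Model and Results}

There are $N$ resources, each with one unit and a reward $r_i>0$. All are initially available. At time $t=1,\dots,T$, a request reveals its set $N_t\subseteq[N]$ of compatible resources. The policy rejects the request or matches it to an available $i\in N_t$. A match earns $r_i$, and $i$ becomes available again at the start of time $t+D$. Each duration $D\in\{1,2,\dots\}\cup\{\infty\}$ is drawn independently from a distribution $F_i$. The sets $N_t$ are fixed before any random choice is made.

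The benchmark $\OPT$ is that of \citet{bw}. It is an optimal policy that knows the instance, including all sets $N_t$, and observes returns as they happen. It has no other information on realized durations. It solves a finite dynamic program, so we take it to be deterministic. We use a policy's name also for its expected reward. A policy is $\gamma$-competitive on a class of instances if it earns at least $\gamma\cdot\OPT$ on each of them. We write $q=1-p$ throughout.

\begin{assumption}[Hazard rate at least $p$]\label{as:hazard}
For every $i$ and every $k\ge1$, a duration $D\sim F_i$ satisfies $\Pr(D>k)\le q\Pr(D>k-1)$.
\end{assumption}

This includes geometric distributions with parameters $p_i\ge p$. The hazard rates may differ between resources and need not be monotone.

\subsection{Results}

Fix $p\in(0,1)$ and let
\[
\eps_p=\max\Big\{\frac q4,\ \frac{q^2}{1+q}\Big\}=1-\Gamma(p).
\]
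Note that $\eps_p<q/2$. For $\eps\in[\eps_p,q/2]$ and $x\in[0,1]$, define
\[
c(x)=\max\{\eps x,\ qx-\eps\},\qquad v(x)=\frac{c(x)}{x}\ \ (x>0),\qquad v(0)=\eps .
\]
The function $v$ is continuous and nondecreasing, and $v(1)=c(1)=q-\eps<1$.

\paragraph{The policy $\LEVEL_\eps$.}
For each nonempty $S\subseteq[N]$, fix a probability vector $x(S)$ supported on $S$ and a number $\theta(S)$ such that
\begin{equation}\label{eq:level}
r_i\big(1-v(x_i(S))\big)\le\theta(S)\quad\text{for all }i\in S,\qquad\text{with equality if }x_i(S)>0 .
\end{equation}
Such a pair exists, because \eqref{eq:level} is the optimality condition for maximizing the concave function $\sum_{i\in S}r_i\int_0^{x_i}(1-v(z))\,dz$ over probability vectors. It can be found by a one-dimensional search over $\theta$. Set $x(\emptyset)=0$ and $\theta(\emptyset)=0$. At time $t$, let $S_t$ be the set of available resources in $N_t$. The policy matches the request to $i$ with probability $x_i(S_t)$.

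\begin{theorem}\label{thm:main}
Let $p\in(0,1)$ and $\eps\in[\eps_p,q/2]$. On every instance satisfying Assumption~\ref{as:hazard},
\[
\LEVEL_\eps\ \ge\ (1-\eps)\,\OPT .
\]
In particular, $\LEVEL_{\eps_p}$ is $\Gamma(p)$-competitive, with $\Gamma$ as in \eqref{eq:gamma}.
\end{theorem}

When $\eps=q/2$, the function $v$ is constant. Then \eqref{eq:level} is satisfied by putting all the probability on a resource of largest reward, with ties broken by index. So $\GREEDY$ belongs to this family.

\begin{corollary}
Let $p\in(0,1)$. Under Assumption~\ref{as:hazard}, $\GREEDY\ge\frac{1+p}{2}\,\OPT$.
\end{corollary}

The next theorem shows that $\LEVEL_{\eps_p}$ is optimal for $p\ge2/3$, and that $\GREEDY$ is an optimal deterministic policy under Assumption~\ref{as:hazard}.

\begin{theorem}\label{thm:upper}
Let $p\in(0,1)$, and consider instances with unit rewards and Geometric$(p)$ durations. No online policy has competitive ratio above $(3+p)/4$, and no deterministic one has ratio above $(1+p)/2$. For $p<1/4$, the optimal ratio is strictly below $(3+p)/4$.
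\end{theorem}

\paragraph{The policy $\RERANK$.}
Suppose that $F_i$ is Geometric$(p_i)$ with $p_i$ known, and let $q_i=1-p_i$. Each resource holds an independent uniform rank $Y_i\in[0,1]$. At the start of each step, a resource that has just returned redraws its rank, and a resource that was already idle redraws it with probability $p_i$. The request goes to the available compatible resource with the largest \emph{offer} $r_i(1-q_ie^{Y_i-1})$, with ties broken by index.

\begin{theorem}\label{thm:geo}
If the durations are geometric with known parameters $p_i\in[0,1]$ and $p=\min_ip_i$, then
\[
\RERANK\ \ge\ \Big(1-\frac{1-p}{e}\Big)\OPT .
\]
\end{theorem}

At $p=0$ this is the optimal ratio without reuse. Our last result explains why Assumption~\ref{as:hazard} constrains more than the first step of a duration.

\begin{theorem}\label{thm:first}
Fix $p\in[0,1)$, and consider the instances in which each duration equals one with probability at least $p$. On this class, the competitive ratio of $\GREEDY$ is exactly $1/2$, and no online policy has ratio above $1-1/e$.
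\end{theorem}

A small instance already violates the bound $1/(2-p)$.

\begin{example}
Let $r_1=r_2=1$ and $r_3=1.01$. Each duration is $1$ or $\infty$ with equal probability, so $p=1/2$. Let $N_1=\{1,3\}$, $N_2=\{2,3\}$ and $N_3=\dots=N_7=\{3\}$. $\GREEDY$ uses resource 3 at most twice in expectation, uses resource 2 with probability $1/2$, and never uses resource 1. So it earns at most $2.52$. The policy that uses resource 1, then resource 2, and then resource 3 whenever possible earns at least $2+31/16$. The ratio is at most $0.64<2/3$.

The proof of the bound $1/(2-p)$ gives the benchmark the most recent of $\GREEDY$'s unused samples, and this sample is biased towards long durations. Under that coupling, the first use of resource 3 by the policy above would last forever with probability $7/8$ instead of $1/2$.
\end{example}

\section{Proofs}

We begin with Theorem~\ref{thm:main}. Run $\LEVEL=\LEVEL_\eps$ and $\OPT$ on a common probability space, specified in Section~\ref{s:prop}. Let $A_t$ and $A_t^*$ be the resources they match at time $t$, with $0$ denoting rejection. Multiplying \eqref{eq:level} by $x_i(S)$ and summing gives
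\begin{equation}\label{eq:split}
\sum_i r_ix_i(S)=\theta(S)+\sum_i r_i\,c(x_i(S)).
\end{equation}
For any resource $i$ and any set $S$, define the \emph{deficit}
\[
d_i(S)=1-\frac{\theta(S)}{r_i}-c(x_i(S)).
\]
Also define
\[
y_{it}=\bI(A_t^*\ne i)\,x_i(S_t),\qquad L_{it}=\bI(A_t^*=i)\,\big(d_i(S_t)-\eps\big),
\]
and put $\SAVED_i=\sum_t\bE[c(y_{it})]$ and $\LOST_i=\sum_t\bE[L_{it}]$. Since $\theta\ge0$ and $\OPT$ matches at most one resource per step, \eqref{eq:split} yields
\begin{align*}
\LEVEL&\ge\sum_i r_i\sum_t\bE\Big[\bI(A_t^*=i)\big(1-d_i(S_t)\big)+c(y_{it})\Big]\\
&=(1-\eps)\,\OPT+\sum_i r_i\,(\SAVED_i-\LOST_i).
\end{align*}
Theorem~\ref{thm:main} therefore follows from the next proposition.

\begin{proposition}\label{prop:main}
Under the coupling of Section~\ref{s:prop}, $\LOST_i\le\SAVED_i$ for every resource $i$.
\end{proposition}

Its proof uses one property of the rule \eqref{eq:level}, which we establish in Section~\ref{s:lemma}.

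\begin{lemma}\label{lem:key}
For every set $S$ and every $i\in S$, there is a number $\Delta\in[0,\eps]$ such that
\begin{enumerate}
\item[(a)] $d_i(S')\le\Delta$ whenever $i\in S'\subseteq S$;
\item[(b)] $qy\,d_i(S\setminus\{i\})+(1-qy)\Delta\le\eps+c(y)$ for all $y\in[0,1]$.
\end{enumerate}
\end{lemma}

In particular, $L_{it}\le0$ whenever $i$ is available to $\LEVEL$ at time $t$.

\subsection{Proof of Proposition~\ref{prop:main}}\label{s:prop}

\paragraph{Sample path coupling.}
For $D\sim F_i$, Assumption~\ref{as:hazard} says that $\Pr(D>k)/q^k$ is nonincreasing in $k\ge0$. It is therefore equal to $\Pr(B_i>k)$ for a random variable $B_i\in\{1,2,\dots\}\cup\{\infty\}$. The minimum of $B_i$ and an independent Geometric$(p)$ variable has distribution $F_i$.

Draw the following independently:
\begin{itemize}
\item a coin $R_{it}\sim\mathrm{Bernoulli}(p)$ for each $i$ and each $t\in[T]$;
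\item an infinite list of independent copies of $B_i$ for each $i$ and each $s\in\{0,\dots,T\}$;
\item a uniform variable $U_t$ for each $t$, with which $\LEVEL$ samples $A_t$ from $x(S_t)$.
\end{itemize}
An \emph{epoch} of resource $i$ starts at time $0$ and at each time $t$ with $R_{it}=1$. The epoch starting at $s$ uses list $(i,s)$. When $\OPT$ matches $i$, it reads the first entry of the current list that it has not yet read. When $\LEVEL$ matches $i$, it reads the first entry of the current list that neither policy read at an earlier time. A use that starts at time $s$ with entry $B$ ends at time $s+B$ or at the start of the next epoch, whichever is earlier.

Both policies have the correct distribution. To see this, condition on the coins and the variables $U_t$. The position that $\OPT$ reads is new to it and is determined by the entries it has already read. The position that $\LEVEL$ reads is new to both policies and is determined by the entries read at earlier times. So each policy, viewed alone, receives a fresh copy of $B_i$ at every match of $i$. Coins after the match are independent of the past, so its durations are independent with distribution $F_i$.

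The actions of $\OPT$ depend only on the coins and lists, and not on the variables $U_t$.

Fix $i$, and drop it from the subscripts of $R_{it}$, $y_{it}$ and $L_{it}$. Let $Q_t$ be the number of entries in the current list of $i$ that $\LEVEL$ has read and $\OPT$ has not, at the end of time $t$. The entries read by $\OPT$ form a prefix of the list, as do the entries read by at least one policy. Hence $Q_0=0$ and
\begin{equation}\label{eq:queue}
Q_t=\big((1-R_t)Q_{t-1}+\bI(A_t=i)-\bI(A_t^*=i)\big)^+ .
\end{equation}

\begin{claim}\label{cl:block}
If $A_t^*=i$ and $i\notin S_t$, then $R_t=0$, $Q_{t-1}\ge1$ and $Q_t=Q_{t-1}-1$.
\end{claim}

\begin{proof}
Since $i\in N_t\setminus S_t$, the policy $\LEVEL$ is still using $i$. This use began at a time $s<t$ in the current epoch, with an entry $B>t-s$. In particular, $R_t=0$. The benchmark did not read this entry before $s$. Had it read the entry at a time in $[s,t)$, it would still be using $i$ at time $t$. So $Q_{t-1}\ge1$, and \eqref{eq:queue} gives the rest.
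\end{proof}

\begin{claim}\label{cl:flip}
Fix all randomness except $R_t$. If $A_t^*=i$ when $R_t=0$, then $A_t^*=i$ when $R_t=1$.
\end{claim}

\begin{proof}
The coin affects nothing before time $t$, and it affects no other resource's return at $t$. Resource $i$ is available to $\OPT$ at $t$ even when $R_t=0$. So $\OPT$ observes the same history under both outcomes.
\end{proof}

Let $Z_t=\bI(A_t=i,\ A_t^*\ne i)$ and $\widetilde Q_t=Q_t-Z_t\ge0$, with $Z_0=y_0=0$. Let $\lambda=c(1)=q-\eps$. The condition $\eps\ge q^2/(1+q)$ gives $q\lambda\le\eps$, and so
\begin{equation}\label{eq:old}
q\lambda y\le c(y)\qquad\text{for all }y\in[0,1].
\end{equation}
We show that for every $t\ge1$,
\begin{equation}\label{eq:drift}
\bE\big[L_t+\lambda(\widetilde Q_t-\widetilde Q_{t-1})\big]\le\bE[c(y_{t-1})].
\end{equation}
Summing over $t$ then proves the proposition, because $\widetilde Q_0=0$, $\widetilde Q_T\ge0$ and $c\ge0$.

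Condition on all lists, on $U_1,\dots,U_{t-2}$, and on all coins of all resources except the single coin $R_t$ of resource $i$. We prove \eqref{eq:drift} under this conditioning. It fixes $y:=y_{t-1}$ and makes $A_t^*$ a function of $R_t$ alone. The variable $Z_{t-1}$ is Bernoulli$(y)$, and $R_t$ is independent of $(A_{t-1},Z_{t-1},Q_{t-1})$. When $R_t=1$, resource $i$ is available to $\LEVEL$, so $L_t\le0$, and \eqref{eq:queue} gives $\widetilde Q_t=0$.

\medskip\noindent\emph{Case 1: $A_t^*\ne i$ when $R_t=0$.}
Then $L_t\le0$ under both outcomes, and $\widetilde Q_t=(1-R_t)Q_{t-1}$. Thus $\bE[\widetilde Q_t]=q\,\bE[\widetilde Q_{t-1}]+qy$, and \eqref{eq:drift} follows from \eqref{eq:old}.

\medskip
In the remaining cases, $A_t^*=i$ under both outcomes, by Claim~\ref{cl:flip}. Hence $i\in N_t$ and $\widetilde Q_t=Q_t\le(1-R_t)Q_{t-1}$.

\medskip\noindent\emph{Case 2: $A_t^*=i$ and $y=0$.}
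Here $\widetilde Q_{t-1}=Q_{t-1}$. Condition also on $U_{t-1}$ if $t>1$. If $i\in S_t$ when $R_t=0$, then $L_t\le0$ and $Q_t\le Q_{t-1}$ under both outcomes, which suffices.

Otherwise, there is a set $S\ni i$ such that $S_t=S$ when $R_t=1$ and $S_t=S\setminus\{i\}$ when $R_t=0$. Lemma~\ref{lem:key}, with $1$ in place of $y$, gives $\bE[L_t]\le c(1)=\lambda$. By Claim~\ref{cl:block}, $Q_{t-1}\ge1$, and $Q_t\le Q_{t-1}-1$ under both outcomes. So the left side of \eqref{eq:drift} is at most $0$.

\medskip\noindent\emph{Case 3: $A_t^*=i$ and $y>0$.}
Here $i$ is available to $\LEVEL$ at time $t-1$. Let $S$ be the set that $S_t$ would equal if $\LEVEL$ rejected request $t-1$. Let $B$ be the entry it would read if it matched $i$ at time $t-1$. The conditioning fixes both $S$ and $B$. Moreover, $i\in S$, and $S_t$ is either $S$ or $S\setminus\{A_{t-1}\}$.

The event $\cE=\{Z_{t-1}=1,\ R_t=0\}$ has probability $qy$. Outside $\cE$, we have $i\in S_t\subseteq S$ and $\widetilde Q_t\le\widetilde Q_{t-1}$.

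If $B=1$, then on $\cE$ we also have $i\in S_t$, and $\widetilde Q_t\le\widetilde Q_{t-1}+1$. The left side of \eqref{eq:drift} is then at most $q\lambda y\le c(y)$.

If $B>1$, then on $\cE$ we have $S_t=S\setminus\{i\}$, and Claim~\ref{cl:block} gives $\widetilde Q_t=Q_{t-1}-1=\widetilde Q_{t-1}$. By Lemma~\ref{lem:key}, the left side of \eqref{eq:drift} is at most
\[
qy\,d_i(S\setminus\{i\})+(1-qy)\Delta-\eps\le c(y).
\]
This proves \eqref{eq:drift} in all cases. \qed

\subsection{Proof of Lemma~\ref{lem:key}}\label{s:lemma}

Let $w_0=1-\eps-\eps/q$. Since $q^2/(1+q)\le\eps\le q/2$, we have $0<p/2\le w_0\le p$. We use two claims, proved below.

\begin{claim}\label{cl:mono}
If $S'\subseteq S$, then $\theta(S')\le\theta(S)$.
\end{claim}

\begin{claim}\label{cl:deficit}
If $i\in S$ and $w=\theta(S\setminus\{i\})/r_i$, then $d_i(S)\le\eps\min\{1,w/w_0\}$.
\end{claim}

With this $w$, take $\Delta=\eps\min\{1,w/w_0\}$. Part (a) follows by applying Claim~\ref{cl:deficit} to $S'$ and then using Claim~\ref{cl:mono}.

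For part (b), note that $d_i(S\setminus\{i\})=1-w\le1-w_0\Delta/\eps$. So the left side of (b) is at most
\[
qy\,(1-w_0\Delta/\eps)+(1-qy)\Delta .
\]
This expression is affine in $\Delta\in[0,\eps]$. It equals $qy$ at $\Delta=0$ and $\eps+\eps y$ at $\Delta=\eps$. The larger of these two values is $\eps+c(y)$. \qed

\subsubsection{Proof of Claim~\ref{cl:mono}.}
We may assume that $S'\ne\emptyset$. Since $x(S')$ and $x(S)$ are probability vectors, some $k$ satisfies both $x_k(S')>0$ and $x_k(S')\ge x_k(S)$. By \eqref{eq:level},
\[
\theta(S')=r_k\big(1-v(x_k(S'))\big)\le r_k\big(1-v(x_k(S))\big)\le\theta(S). \tag*{\qed}
\]

\subsubsection{Proof of Claim~\ref{cl:deficit}.}
Write $x=x_i(S)$. By \eqref{eq:level}, $d_i(S)\le v(x)-c(x)=(1-x)v(x)$. This settles the case $x=1$, so assume $x<1$. Then some $k\ne i$ has $x_k(S)>0$, and \eqref{eq:level} gives
\[
r_k(1-\eps)\ge\theta(S)\ge r_i(1-v(x)),\qquad
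\theta(S\setminus\{i\})\ge r_k(1-v(1))=r_k(p+\eps).
\]
Therefore
\[
\frac{w}{w_0}\ge K\,(1-v(x)),\qquad\text{where}\quad K=\frac{p+\eps}{(1-\eps)w_0}.
\]
If $v(x)=\eps$, then $d_i(S)\le\eps$ and $w/w_0\ge(p+\eps)/w_0\ge1$, as required.

Otherwise $v(x)=q-\eps/x$, and $x>\eps/q\ge1/4$. Let $f(x)=(4x-1)(1-x)$. We have $f(x)=x-(2x-1)^2\le x$, and also $f(x)\le9/16$. Using $q\le4\eps$,
\[
x\,d_i(S)\le(qx-\eps)(1-x)\le\eps f(x).
\]
This gives $d_i(S)\le\eps$. Since $x(1-v(x))=px+\eps$, the bound $d_i(S)\le\eps w/w_0$ will follow from
\begin{equation}\label{eq:scalar}
f(x)\le K\,(px+\eps)\qquad\text{for }x\in[1/4,1].
\end{equation}
For fixed $q$, the right side increases with $\eps$. So it is enough to prove \eqref{eq:scalar} for $\eps=\eps_p$.

Suppose that $q\ge1/3$. Then $\eps=q^2/(1+q)$ and $w_0=p$, and the right side of \eqref{eq:scalar} equals $(x+\eps/p)/(1+pq)$. The function $q/\big((1+q)(1-q)^2\big)$ is increasing and equals $9/16$ at $q=1/3$. Hence
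\[
(1+pq)f(x)\le x+\frac{9}{16}\,pq\le x+\frac{\eps}{p},
\]
which is \eqref{eq:scalar}.

Suppose that $q\le1/3$. Then $q=4\eps$ with $\eps\le1/12$, and the right side of \eqref{eq:scalar} equals
\[
\frac{1-3\eps}{(1-\eps)(3/4-\eps)}\cdot\big(x-\eps(4x-1)\big).
\]
Both factors are positive and nonincreasing in $\eps\in(0,1/12]$. For the first factor, this holds because its logarithmic derivative is at most $-3+12/11+3/2<0$. The product is thus smallest at $q=1/3$, where \eqref{eq:scalar} has already been proved. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

We use the smallest triangular instances of \citet{kvv}. Let $N_1=\{1,2\}$ and $N_2=\{J\}$, so that $\OPT=2$. A deterministic policy that rejects the first request earns at most $1$. If it accepts, let $J$ be the resource it chooses, as in the example of \citet{bw}. It then earns at most $1+p$.

For a randomized policy, let $J$ be uniform. If the first request is accepted with probability $a$, then $J$ is busy at time 2 with probability $aq/2$. The expected reward is at most $a+1-aq/2\le2-q/2$. So for some $J$ the ratio is at most $1-q/4=(3+p)/4$.

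Finally, let $N_1=\{1,2,3\}$, let $N_2$ be a uniformly random pair, and let $N_3=\{J\}$ with $J$ uniform in $N_2$. Then $\OPT=3$. Let $a_1,a_2$ be the probabilities of accepting the first two requests. Resource $J$ is busy at time 3 with probability $a_1q^2/3+a_2q/2$. The expected reward is thus at most $3-q/2-q^2/3$. The resulting ratio $1-q/6-q^2/9$ is below $1-q/4$ when $q>3/4$. \qed

\subsection{Proof of Theorem~\ref{thm:geo}}

\paragraph{Sample path coupling.}
Draw independent coins $R_{it}\sim\mathrm{Bernoulli}(p_i)$ and define epochs as before. Under both policies, a busy resource returns exactly when its next epoch starts. Regard each epoch as a separate \emph{copy} of the resource with its own independent rank. Each policy matches each copy at most once. This is a realization of $\RERANK$, in which the coins of idle resources decide their redraws. The actions of $\OPT$ depend only on the coins, and Claim~\ref{cl:flip} still holds.

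Let $h_i(y)=q_ie^{y-1}$. Let $\theta_t\ge0$ be the winning offer at time $t$, or $0$ if there is none. If $\RERANK$ matches a copy of $i$ with rank $Y$ at time $s$, put $\pi_{is}=h_i(Y)$. Otherwise put $\pi_{is}=0$. The reward at time $s$ is then $\theta_s+\sum_ir_i\pi_{is}$.

Consider the copy of $i$ that is current at time $t$. Define its credit by
\[
C_{it}=\begin{cases}
\pi_{it}&\text{if $\RERANK$ matches this copy at time $t$},\\
\pi_{is}/q_i&\text{if $\RERANK$ matched this copy at a time $s<t$},\\
0&\text{otherwise}.
\end{cases}
\]
The second case does not occur if $q_i=0$. We have
\[
\bE\sum_t\bI(A_t^*=i)\,C_{it}\le\bE\sum_s\pi_{is}.
\]
Indeed, condition on the joint history through time $s$. If $A_s^*=i$, then $\pi_{is}$ appears on the left once, with coefficient $1$. Otherwise it appears at most once, with coefficient $1/q_i$, and only if $R_{i,s+1}=0$. That event has probability $q_i$.

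With $\ell_{it}=1-\theta_t/r_i-C_{it}$, it follows that
\[
\RERANK\ge\sum_{i,t}r_i\,\bE\big[\bI(A_t^*=i)(1-\ell_{it})\big].
\]
The theorem is now a consequence of the following lemma.

\begin{lemma}
For all $i$ and $t$, we have $\bE[\bI(A_t^*=i)\,\ell_{it}]\le(q_i/e)\Pr(A_t^*=i)$.
\end{lemma}

\begin{proof}
We may assume that $i\in N_t$. If $q_i=0$, then $\theta_t\ge r_i$ and $\ell_{it}\le0$. So let $q_i>0$ and write $h=h_i$. For $u\le1$ and uniform $Y$, put $g(u)=u^+\Pr(h(Y)\ge u)$. Then $g(u)=0$ for $u\ge q_i$, and
\begin{equation}\label{eq:rank}
g(u)+\bE\big[(u-h(Y))^+\big]\le q_i/e\qquad\text{for }u\le q_i .
\end{equation}
To check this, note that for $u\le q_i/e$ the left side is $u^+$. For $u=h(z)$ with $z\in[0,1]$, it is $h(z)-\int_0^zh(y)\,dy=q_i/e$. Treating $u\le q_i$ and $u>q_i$ separately also gives
\begin{equation}\label{eq:cap}
q_iu+p_i\,g(u)\le\min\{u^+,q_i\}\qquad\text{for }u\le1 .
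\end{equation}

Let $\kappa$ be the copy of $i$ that is current at time $t-1$, and let $Y$ be its rank. Let $Y'$ be the rank of the copy that starts at $t$ if $R_{it}=1$. Condition on all randomness except $R_{it}$, $Y$ and $Y'$. Write the best offer at time $t$ from resources other than $i$ as $r_i(1-u(Y))$, taking this offer to be $0$ if there is none. It does not depend on $R_{it}$ or $Y'$. Define $u_0$ in the same way for the run in which $\kappa$ is deleted. The number $u_0$ is fixed by the conditioning.

At every time, the unmatched copies in the true run include those in the deleted run. This follows by induction: both runs order the copies in the same way, so if the true run selects a copy that is unmatched in the deleted run, the deleted run selects it too. Hence $u(Y)\le u_0$. If $\kappa$ is not matched before $t$, the two runs agree before $t$, and $u(Y)=u_0$.

Suppose that the current copy of $i$ is available at $t$ and has rank $z$. If it wins the request, then $\ell_{it}=0$. If it loses, then $h(z)\ge u(Y)$ and $\ell_{it}=u(Y)$. In either case,
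\begin{equation}\label{eq:avail}
\ell_{it}\le u(Y)^+\,\bI\big(h(z)\ge u(Y)\big).
\end{equation}
Averaging over $Y'$ gives $\bE[\ell_{it}\mid R_{it}=1,Y]\le g(u(Y))\le q_i/e$. This proves the conditional form of the lemma if $A_t^*\ne i$ when $R_{it}=0$.

Otherwise, $A_t^*=i$ under both outcomes, by Claim~\ref{cl:flip}. Let $\bar u=\min\{u_0,q_i\}$. For values of $Y$ at which $\kappa$ is matched before $t$, \eqref{eq:cap} gives
\[
\bE[\ell_{it}\mid Y]\le q_i\Big(u(Y)-\frac{h(Y)}{q_i}\Big)+p_i\,g(u(Y))\le(\bar u-h(Y))^+ .
\]
For all other values of $Y$, \eqref{eq:avail} gives
\[
\bE[\ell_{it}\mid Y]\le q_i\,u_0^+\,\bI(h(Y)\ge u_0)+p_i\,g(u_0).
\]
Both final bounds are nonnegative, so their sum is a valid bound for every $Y$. Therefore $\bE[\ell_{it}]\le\bE[(\bar u-h(Y))^+]+g(u_0)$. Since $g(u_0)=g(\bar u)$, \eqref{eq:rank} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:first}}

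Let every duration equal $1$ with probability $p$ and $\infty$ otherwise. Any value of at least $T$ can replace $\infty$. A resource is now available at every step until it disappears, much as in the stochastic rewards model of \citet{mp}. The total number $W$ of uses that a group of $m$ resources can supply is a sum of $m$ independent geometric variables of mean $1/q$. With $M=\lceil m/q\rceil$, we have $\bE[W]\le M$ and $\bE|W-M|=O(\sqrt m)$ for fixed $p$.

For the first statement, take one group of $m$ resources with reward $1+\delta$, and $2M$ requests compatible with the whole group. Give each of the first $M$ requests a private resource of reward $1$ as well. $\GREEDY$ uses a private resource only after the group is exhausted. Thus
\[
\GREEDY\le(1+\delta)\,\bE[W]+\bE[(M-W)^+]\le(1+\delta)M+O(\sqrt m).
\]
Using the private resources first shows that $\OPT\ge M+\bE[\min\{M,W\}]=2M-O(\sqrt m)$. Letting $m\to\infty$ and $\delta\to0$ bounds the competitive ratio by $1/2$. The matching lower bound is the theorem of \citet{gong} that $\GREEDY\ge\OPT/2$ for arbitrary distributions $F_i$.

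For the second statement, we adapt the triangular construction of \citet{kvv}. Take $n$ groups of $m$ resources with unit rewards, and label the groups $1,\dots,n$ by a hidden uniformly random permutation. There are $n$ phases of $M$ requests each. Requests in phase $s$ are compatible with groups $s,\dots,n$. Serving phase $s$ from group $s$ shows that $\OPT\ge n(M-O(\sqrt m))$.

Given an online policy's history through phase $s$, the labels $s,\dots,n$ are uniformly distributed among the groups that carry them. So each group $k\ge s$ receives at most $M/(n-s+1)$ matches in expectation during that phase. It also receives at most $\bE[W]\le M$ matches in expectation overall. The policy's expected reward is therefore at most
\[
M\sum_{k=1}^n\min\Big\{1,\ \sum_{s=1}^k\frac1{n-s+1}\Big\}.
\]
After division by $nM$, this tends to $\int_0^1\min\{1,-\ln(1-z)\}\,dz=1-1/e$ as $n\to\infty$. Letting $m$ and $n$ grow proves the statement. \qed

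\section{Conclusion and Future Directions}

When hazard rates are at least $p\in(0,1)$, the best deterministic competitive ratio is $(1+p)/2$, and randomization always improves on it. For $p\ge2/3$, the best randomized ratio is $(3+p)/4$, and it is attained by a policy that keeps no history. For geometric durations with known parameters, $1-(1-p)/e$ is attainable for every $p$.

The optimal randomized ratio for $0<p<2/3$ remains open. The formula $(3+p)/4$ fails for $p<1/4$, and we do not know how far below $2/3$ it continues to hold. It is also open whether $1-(1-p)/e$ can be achieved for all $p$ under Assumption~\ref{as:hazard} alone. At $p=0$, this would give $1-1/e$ for unit inventories and arbitrary duration distributions.

\end{document}
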